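# Graph Matching Can Make Iterative Markovian Fitting Oscillate or Select the Worst Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) converges to the Schrödinger Bridge (SB) on finite state spaces. To apply it to unlabelled graphs, Discrete Diffusion Schrödinger Bridge Matching (DDSBM) relabels every training pair by graph matching before each iteration. We ask what the iteration does when this step is included. At every noise level, with exact projections and exact matching, we prove that it can fail in two ways. First, from every initialization it can end arbitrarily close to the coupling of *largest* expected edit distance, while the SB is arbitrarily close to the smallest. This happens even when the best alignment of each pair carries almost all of the likelihood. Second, the iteration can emulate any quadratic stochastic operator and, with a delay, any continuous map of an interval. In particular, started at the SB itself, it can alternate forever between almost disjoint couplings. A Metropolis correction of the matching step restores convergence, whichever matching solver is used.

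## 1 Introduction

The Schrödinger Bridge couples two distributions while staying as close as possible to a reference Markov process (Léonard, 2014). IMF computes it by alternating two operations: joining the current pairs by reference bridges, and replacing the resulting mixture by a Markov process (Peluchetti, 2023; Shi et al., 2023).

Kim et al. (2025) extended IMF to continuous-time Markov chains, proved convergence, and applied the resulting method, DDSBM, to graphs. Their reference process acts on labelled graphs, so a bridge between two unlabelled graphs requires a vertex correspondence. Whenever DDSBM builds a bridge, it seeks the most likely correspondence.

This choice is not one of the two projections, and the convergence theorem does not cover it. Its justification is that the best permutation is expected to dominate the likelihood (their Appendix D.2). An ablation suggests that matching affects only the speed of convergence (their Appendix F.2.1). We therefore ask: **does IMF with graph matching converge, and does it approximate the SB when the best permutation dominates?**

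Both answers are negative. A few edges can decide which alignment is optimal, and different alignments can send the bridge through widely separated parts of graph space. The Markov projection then exchanges partners only among pairs that took the same route, and matching assigns new routes to the new pairs. We show that this feedback can be programmed.

Our contributions hold at every noise level:

- We construct two source and two target graphs with dominant optimal alignments for which every orbit ends near the worst coupling (Theorem 5.1).
- We prove that the iteration emulates every quadratic stochastic operator (Theorem 5.2). This gives permanent oscillation and the emulation of arbitrary interval maps (Corollaries 5.3 and 5.4).
- We show that dominance does force small steps on average, and we give a matching rule that always converges to the SB (Theorem 5.5).

## 2 Related Works

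**Convergence of IMF.** Ksenofontov and Korotin (2025) treat discrete-time IMF on finite spaces, and Sokolov and Korotin (2025) prove an exponential rate there. Gentiloni Silveri et al. (2025) obtain exponential rates for diffusions under structural assumptions. These results concern the two projections alone. Hertrich et al. (2025) find non-optimal fixed points of noiseless rectification when the interpolation has disconnected support. Our bridges have full support, and without matching our examples converge to the SB. Chambolle and Hertrich (2026) study reflow interleaved with minibatch optimal transport, which changes partners rather than labels.

**Alignment of training pairs.** Aligning pairs over a symmetry group is common in equivariant flow matching (Klein et al., 2023). Piening and Wald (2026) show that aligned lifts preserve the quotient transport cost and admit equivariant flows. Their results concern one round of training. We know of no earlier analysis of alignment repeated inside IMF.

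The closest mechanism to ours is in Li et al. (2026). For prescribed edit orders and a single Markov projection, they show that disjoint routes preserve a pairing and that routes through a common graph can randomize it. In our setting both effects must arise from the fixed noisy reference process and from optimal matching, and we study their iteration.

**Quadratic dynamics and asymmetric graphs.** Quadratic stochastic operators are classical in population genetics (Kesten, 1970), and their computational power is known (Arora et al., 1994). The amplifier in Corollary 5.3 is that of Valiant (1984). Lemma 4.1 adapts the usual argument for the asymmetry of random graphs (Erdős and Rényi, 1963; Kim, Sudakov and Vu, 2002).

## 3 Theoretical Background

### 3.1 Reference process and Markov projection

A labelled simple graph on $n$ vertices is a binary vector indexed by vertex pairs. We write $\oplus$ for symmetric difference, $|x|$ for the number of ones, and $\|\cdot\|$ for the entrywise $\ell^1$ norm.

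Fix any $\varepsilon>0$. Under the reference process, coordinates flip independently at rate $\varepsilon$ during $[0,1]$. Its kernel is

$$P_t(x,y)\propto\kappa_t^{|x\oplus y|},\qquad \kappa_t=\tanh(\varepsilon t),\qquad \kappa:=\kappa_1 .$$

This is the DDSBM reference with one node type, two edge types, a uniform prior and signal-to-noise ratio $e^{-2\varepsilon}$. Other noise schedules are deterministic time changes and give the same couplings.

A reference bridge has independent coordinates. A coordinate flips at rate $\varepsilon\kappa_{1-t}$ when it agrees with its terminal value, and at rate $\varepsilon/\kappa_{1-t}$ otherwise. For $t\le\frac12$, both rates are at most $L:=\varepsilon/\kappa_{1/2}$. The probability that a coordinate differs at time $t$ from its initial value is

$$q_t=\frac{\kappa_t\kappa_{1-t}}{1+\kappa_t\kappa_{1-t}}\quad\text{if its endpoints agree},\qquad \theta_t=\frac{\kappa_t}{\kappa_t+\kappa_{1-t}}\quad\text{if they differ}.$$

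For $0<t\le\frac12$, with positive constants depending on $\varepsilon$,

$$q_t\le\tfrac12-c,\qquad \theta_t\le\min\{\tfrac12,Ct\},\qquad \theta_t-q_t\ge ct. \tag{1}$$

**Definition 3.1 (IMF Step).** For a law $\mu$ on labelled pairs, let $\Lambda$ be the mixture of reference bridges with endpoint law $\mu$. Its Markov projection $M$ is the Markov chain with the same initial law whose rates at $(t,z)$ are the $\Lambda$-conditional means of the bridge rates given $X_t=z$. We write $\mathcal I(\mu)$ for the endpoint law of $M$.

We use three facts from Kim et al. (2025, Propositions B.2 and B.8, Appendix B.5). The Markov projection preserves every one-time marginal. It commutes with time reversal. Finally, if $\mathbb P^{\rm SB}$ is the SB with the marginals of $\mu$, then $D_{\rm KL}(\Lambda\|\mathbb P^{\rm SB})=D_{\rm KL}(\Lambda\|M)+D_{\rm KL}(M\|\mathbb P^{\rm SB})$. Passing to endpoints gives

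$$D_{\rm KL}(\mu\|\mu^{\rm SB})\ \ge\ D_{\rm KL}(\Lambda\|M)+D_{\rm KL}(\mathcal I(\mu)\|\mu^{\rm SB}). \tag{2}$$

Here $\mu^{\rm SB}$ is the unique coupling of these marginals of the form $f(x)P_1(x,y)g(y)$.

### 3.2 IMF with graph matching

Let $a_1,\dots,a_N$ be pairwise non-isomorphic source graphs and $b_1,\dots,b_N$ pairwise non-isomorphic target graphs. Each has mass $1/N$, spread uniformly over its labellings. A *coupling* $\pi$ is a nonnegative $N\times N$ matrix with row and column sums $1/N$. We call its positions *cells*. The independent coupling is $\pi^{\rm ind}\equiv N^{-2}$.

Define the graph edit distance, the total likelihood and the *share* of the optimal alignments by

$$d_{ij}=\min_{\sigma\in S_n}|a_i\oplus\sigma b_j|,\qquad Z_{ij}=\sum_{\sigma\in S_n}\kappa^{|a_i\oplus\sigma b_j|},\qquad \varrho_{ij}=\frac{\#\{\text{optimal }\sigma\}\,\kappa^{d_{ij}}}{Z_{ij}}.$$

Let $\pi^{\rm SB}$ be the coupling obtained by scaling the rows and columns of $Z$. Distribute the mass of each cell over its labelled pairs in proportion to $\kappa^{|x\oplus y|}$. The result has the product form and the correct marginals, so it is $\mu^{\rm SB}$.

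**Definition 3.2 (Matched IMF).** Let $\operatorname{lift}(\pi)$ spread $\pi(i,j)$ uniformly over the pairs $x\cong a_i$, $y\cong b_j$ with $|x\oplus y|=d_{ij}$. Let $T(\pi)$ be the coupling obtained from $\mathcal I(\operatorname{lift}(\pi))$ by forgetting labels. Matched IMF is the iteration $\pi_{k+1}=T(\pi_k)$.

This is DDSBM with no error from learning, sampling, time discretization or approximate matching.

**Definition 3.3 (Quadratic Stochastic Operator).** Given probability vectors $\Gamma(\cdot\mid s,s')$ on a set of colours $[S]$, the associated operator on probability vectors is

$$V(p)_u=\sum_{s,s'}p_s\,p_{s'}\,\Gamma(u\mid s,s').$$

For a colouring $\chi$ of the cells, $p(\pi)_s=\pi(\chi^{-1}(s))$ denotes the mass of colour $s$.

## 4 Methods

We build graphs for which $T$ is uniformly close to an explicit map, and then program that map. The proofs are in Appendix A.

### 4.1 Graphs with prescribed routes

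The construction takes a *route map* $r:[N]^2\to\mathbb Z_R$, positive integers $w_{ij}$, and a positive integer $m$. Put $E_r=\{(i,j):r(i,j)=r\}$ and $G=\mathbb Z_R\times\mathbb Z_m$. These data stay fixed as $n\to\infty$.

The vertex set is $G\times[n_0]$, so $n=|G|n_0$. The group $G$ acts by translating the first factor. For a vertex permutation $\tau$, let $\operatorname{def}(\tau)=\min_{g\in G}\#\{v:\tau v\ne gv\}$.

**Lemma 4.1 (Rigid Frame).** For all large $n_0$ there is a $G$-invariant graph $H$ such that

$$|H\oplus\tau H|\ge \frac{n\operatorname{def}(\tau)}{64|G|}\qquad\text{for every }\tau\in S_n .$$

Let $K=\lfloor\sqrt n\rfloor$. Take disjoint label sets $F_0,F_1$ of size $K$ and $D_{ij}$ of size $w_{ij}$, and put $D=\bigcup_{ij}D_{ij}$. Number all labels consecutively. Identify the *slot* $(g,c)$ with the vertex pair $\{(g,2c-1),(g,2c)\}$. Define the *flags*

$$U_h=(\{h\}\times\mathbb Z_m)\times F_0,\qquad U'_h=(\{h\}\times\mathbb Z_m)\times F_1\qquad(h\in\mathbb Z_R)$$

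and the *marks*

$$\xi_i=\bigcup_j\{(0,0)\}\times D_{ij},\qquad \zeta_j=\bigcup_i\{(-r(i,j),0)\}\times D_{ij}.$$

The source and target graphs are

$$a_i=H\oplus U_0\oplus\xi_i,\qquad b_j=H\oplus U'_0\oplus\zeta_j. \tag{3}$$

The frame restricts the useful permutations to $G$. The marks select one element of $G$. The flags cost the same under every element of $G$, but they make the selected route visible along the bridge.

**Lemma 4.2 (Alignments).** For large $n$, the graphs (3) are pairwise non-isomorphic. The unique optimal permutation for $(a_i,b_j)$ is $(r(i,j),0)\in G$, and

$$d_{ij}=2mK+|\xi_i|+|\zeta_j|-2w_{ij},\qquad Z_{ij}=\kappa^{d_{ij}}\bigl(1+(|G|-1)\kappa^{2w_{ij}}+o(1)\bigr).$$

### 4.2 Different routes do not interact

Let $\nu$ be a probability matrix supported on $E_r$. Draw $(i,j)\sim\nu$ and an independent uniform $v\in\mathbb Z_m$. Form the pair

$$\bigl((0,v)+\xi_i,\ (r,v)+\zeta_j\bigr)$$

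in the small cube $\{0,1\}^{G\times D}$, and apply one IMF step there. The labels of the new endpoints identify a source index and a target index. Let $\Psi_r(\nu)$ be their joint law. Extend $\Psi_r$ homogeneously to nonnegative matrices. It does not depend on $n$.

**Proposition 4.3 (Decoupling).** As $n\to\infty$,

$$\sup_\pi\Bigl\|T(\pi)-\sum_r\Psi_r(1_{E_r}\pi)\Bigr\|\longrightarrow0 .$$

### 4.3 Partners are forgotten within a route

For a nonnegative matrix $\nu$, put

$$\operatorname{Ind}(\nu)(i,j)=\frac{\sum_{j'}\nu(i,j')\ \sum_{i'}\nu(i',j)}{\|\nu\|},\qquad \operatorname{Ind}(0)=0 .$$

A route map defines

$$\Phi(\pi)=\sum_r\operatorname{Ind}(1_{E_r}\pi),$$

which redraws partners independently within each route. When $m$ is large, noise hides the marks and $\Psi_r$ approaches $\operatorname{Ind}$.

**Proposition 4.4 (Realization).** For every route map and every $\delta>0$ there are source and target graphs such that all $d_{ij}$ are equal, every optimal permutation is unique, and

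$$\|\pi^{\rm SB}-\pi^{\rm ind}\|\le\delta,\qquad \sup_\pi\|T(\pi)-\Phi(\pi)\|\le\delta .$$

### 4.4 Programming the routes

**Proposition 4.5 (Programming).** For every quadratic stochastic operator $V$ and every $\eta>0$ there are a size $N$, a route map, a colouring and a number $\delta>0$ with the following property. If couplings $\pi_k$ satisfy $\|\pi_{k+1}-\Phi(\pi_k)\|\le\delta$ for all $k$, then

$$\|p(\pi_{k+1})-V(p(\pi_k))\|\le\eta \tag{4}$$

for all large $k$. If also $\|\pi_0-\pi^{\rm ind}\|\le\delta$, then (4) holds for all $k\ge0$, and $p(\pi_0)$ is within $\eta$ of the uniform vector.

## 5 Results and Discussions

Throughout this section $\varepsilon>0$ is arbitrary. The graphs may depend on it.

### 5.1 Dominant alignments and the worst coupling

**Theorem 5.1 (Worst Coupling).** For all $\eta>0$ and $\Delta>0$ there are two source graphs and two target graphs such that:

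1. Every pair has a unique optimal permutation, and $\varrho_{ij}\ge1-\eta$.
2. We have $d_{11}=d_{22}$ and $d_{12}=d_{21}\ge d_{11}+\Delta$. The SB gives the diagonal mass at least $1-\eta$.
3. From every initial coupling, matched IMF satisfies
$$\limsup_{k\to\infty}\bigl(\pi_k(1,1)+\pi_k(2,2)\bigr)\le\eta .$$

*Proof.* Take $R=3$ and $m=1$. Set $r(1,1)=r(2,2)=0$, $r(1,2)=1$ and $r(2,1)=2$. Let $w_{11}=w_{22}=2w$ and $w_{12}=w_{21}=w$.

By Lemma 4.2, $d_{12}-d_{11}=2w$ and $\varrho_{ij}\ge(1+2\kappa^{2w}+o(1))^{-1}$. The odds of the diagonal under the SB are

$$\sqrt{Z_{11}Z_{22}/(Z_{12}Z_{21})}\ \ge\ \kappa^{-2w}/4$$

for large $n$. Fixing $w$ large gives the first two claims.

A coupling is determined by its diagonal mass $x$, and its two diagonal entries are equal. Routes 1 and 2 each contain one cell, which they leave unchanged. By homogeneity, $\Psi_0$ moves a fixed fraction $\lambda$ of the diagonal mass off the diagonal.

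We have $\lambda>0$. Indeed, all projected rates are positive in both time directions, so every state at time $\frac12$ is joined with positive probability to both sources and both targets. The number $\lambda$ does not depend on $n$.

Proposition 4.3 now gives $x_{k+1}\le(1-\lambda)x_k+\lambda\eta$ for all $k$, once $n$ is large. This proves the third claim. ∎

The expensive pairs act as traps, because a pair placed on its own route almost never meets another pair. Entropic transport with kernel $\kappa^{d_{ij}}$ also concentrates on the diagonal here. So the failure is not explained by replacing the total likelihood with the edit distance.

### 5.2 Arbitrary dynamics

**Theorem 5.2 (Universality).** For every quadratic stochastic operator $V$ and every $\eta>0$ there are source graphs, target graphs and a colouring of the cells such that:

1. All source–target edit distances are equal, and all optimal permutations are unique.
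2. From every initial coupling, matched IMF satisfies (4) for all large $k$.
3. If $\pi_0$ is $\pi^{\rm ind}$ or $\pi^{\rm SB}$, then (4) holds for all $k\ge0$, and $p(\pi_0)$ is within $\eta$ of the uniform vector.

*Proof.* Apply Proposition 4.4 to the route map and the number $\delta$ supplied by Proposition 4.5. ∎

**Corollary 5.3 (Oscillation).** For every $\eta>0$ there are graphs and a set $A$ of cells such that matched IMF, started at $\pi^{\rm ind}$ or at $\pi^{\rm SB}$, satisfies

$$\pi_{2k}(A)\le\eta,\qquad \pi_{2k+1}(A)\ge1-\eta\qquad\text{for all large }k .$$

*Proof.* Use colours $0$ and $1$, and let $\Gamma$ return $1-ss'$. Apply Theorem 5.2 with tolerance $\eta'\le1/100$. Let $A$ be the set of cells of colour 1, and let $x_k=\pi_k(A)$. Then $x_0\le0.51$ and $|x_{k+1}-(1-x_k^2)|\le\eta'$. Hence

$$x_{k+2}\le2x_k^2-x_k^4+3\eta' .$$

On $[0,0.51]$ we have $2x^2-x^4\le0.9x$. The even terms therefore stay in this interval, and $\limsup x_{2k}\le30\eta'$. It follows that $\liminf x_{2k+1}\ge1-31\eta'$. Take $\eta'<\eta/31$. ∎

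**Corollary 5.4 (Interval Maps).** Let $F:[0,1]\to[0,1]$ be continuous and let $\eta>0$. For every sufficiently large integer $\ell$ there are graphs and a set $A$ of cells such that, from every initial coupling,

$$|\pi_{k+\ell}(A)-F(\pi_k(A))|\le\eta\qquad\text{for all large }k .$$

From $\pi^{\rm ind}$ or $\pi^{\rm SB}$ this holds for all $k\ge0$, and $|\pi_0(A)-\frac12|\le\eta$.

*Proof.* Let the colours be tuples $(z_0,\dots,z_{\ell-1})$ with $z_a\in\{0,\dots,2^a\}$. Given $z$ and $z'$, the output of $\Gamma$ has entry $z_{a-1}+z'_{a-1}$ in each position $a\ge1$. Its entry in position 0 is Bernoulli with mean $F(z_{\ell-1}/2^{\ell-1})$.

Suppose $z_0$ has mean $x$ under $p$. By induction, $z_a$ is $\operatorname{Binomial}(2^a,x)$ under $V^a(p)$. So the mean of $z_0$ under $V^\ell(p)$ is the Bernstein polynomial of $F$ of degree $2^{\ell-1}$, evaluated at $x$. For large $\ell$ this is uniformly within $\eta/2$ of $F(x)$.

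The map $V$ is 2-Lipschitz. Apply Theorem 5.2 with tolerance $2^{-\ell-1}\eta$, and let $A$ consist of the cells with $z_0=1$. ∎

For example, take $\ell$ even and let $F$ have a nontrivial attracting cycle through $\frac12$. For small $\eta$, the even iterates then fail to converge. Keeping only the forward models of DDSBM therefore does not remove the problem.

### 5.3 What dominance guarantees, and a repair

Call a Markov kernel on labelled pairs a *calibrated rule* if it preserves both isomorphism classes, commutes with simultaneous relabelling, and preserves the law proportional to $\kappa^{|x\oplus y|}$ within each cell.

**Theorem 5.5 (Small Steps and Repair).**

1. Matched IMF always satisfies
$$\frac1k\sum_{l<k}D_{\rm KL}(\pi_l\|\pi_{l+1})\le\frac{D_{\rm KL}(\pi_0\|\pi^{\rm SB})}{k}+\log\frac1{\min_{ij}\varrho_{ij}} .$$
2. Let $\mu_0$ be a labelled coupling invariant under simultaneous relabelling. For any calibrated rules $\mathsf R_k$, the iterates $\mu_{k+1}=\mathcal I(\mu_k\mathsf R_k)$ converge to $\mu^{\rm SB}$.

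The proof is in Appendix A.5. Dominance thus makes the iteration appear to settle. By Theorem 5.1, it may do so near the worst coupling.

Any matching solver, exact or heuristic, yields a calibrated rule. First make the solver equivariant by randomly relabelling its input and undoing the relabelling in its output. Then, given $(x,y)$:

1. Draw a uniform $\tau\in S_n$ and put $y_0=\tau^{-1}y$.
2. Run the solver on $(x,y_0)$ to obtain $\tau^*$.
3. Draw $\tau'$ from $\mathsf q=\frac12\delta_{\tau^*}+\frac12\operatorname{Unif}(S_n)$.
4. Replace $y$ by $\tau'y_0$ with probability
$$\min\Bigl\{1,\ \kappa^{|x\oplus\tau'y_0|-|x\oplus y|}\,\mathsf q(\tau)/\mathsf q(\tau')\Bigr\}.$$

Suppose $(x,y)$ has law proportional to $\kappa^{|x\oplus y|}$ in its cell. Given $(x,y_0,\tau^*)$, the law of $\tau$ is then proportional to $\kappa^{|x\oplus\tau y_0|}$. Steps 3 and 4 are a Metropolis–Hastings update for this law (Hastings, 1970), so the rule is calibrated.

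## 6 Discussion

Graph matching can change both the outcome and the qualitative behaviour of IMF, even when every computation is exact. Dominance of the best permutation bounds the average step but does not bound the bias.

Our examples are large worst-case graphs, and they do not show that these failures occur on molecular data. In Theorem 5.1 the excess edit distance is arbitrarily large, but the construction does not make it a fixed fraction of the optimum. We leave open the worst multiplicative loss, and whether slow oscillation is possible under dominance.

## References

- S. Arora, Y. Rabani, U. Vazirani. Simulating quadratic dynamical systems is PSPACE-complete. STOC, 1994.
- A. Chambolle, J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
- P. Erdős, A. Rényi. Asymmetric graphs. Acta Math. Acad. Sci. Hungar., 1963.
- M. Gentiloni Silveri, G. Conforti, A. Durmus. Exponential convergence guarantees for Iterative Markovian Fitting. arXiv:2510.20871, 2025.
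- W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. Biometrika, 1970.
- J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712, 2025.
- H. Kesten. Quadratic transformations: a model for population growth I. Adv. Appl. Probab., 1970.
- J. H. Kim, S. Kim, S. Moon, H. Kim, J. Woo, W. Y. Kim. Discrete Diffusion Schrödinger Bridge Matching for graph transformation. ICLR, 2025. arXiv:2410.01500.
- J. H. Kim, B. Sudakov, V. Vu. On the asymmetry of random regular graphs and random graphs. Random Structures & Algorithms, 2002.
- L. Klein, A. Krämer, F. Noé. Equivariant flow matching. NeurIPS, 2023.
- G. Ksenofontov, A. Korotin. Categorical Schrödinger Bridge Matching. arXiv:2502.01416, 2025.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. Discrete Contin. Dyn. Syst., 2014.
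- Z. Li, Y. Zhu, Z. Song. When can edit ordering preserve endpoint couplings in graph flow matching? arXiv:2610.38486, 2026.
- S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. JMLR, 2023.
- M. Piening, C. Wald. Alignment matters inside and out in equivariant graph flow matching. arXiv:2608.26961, 2026.
- Y. Shi, V. De Bortoli, A. Campbell, A. Doucet. Diffusion Schrödinger Bridge Matching. NeurIPS, 2023.
- K. Sokolov, A. Korotin. Exponential convergence rate for Iterative Markovian Fitting. arXiv:2508.02770, 2025.
- L. Valiant. Short monotone formulae for the majority function. J. Algorithms, 1984.

## A Propositions and Proofs

In A.1 and A.2, the positive constants $c,C$ may depend on $\varepsilon$ and on the fixed data of Section 4.1. They do not depend on $n$, $t$ or $\pi$.

### A.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Include each $G$-orbit of vertex pairs in $H$ independently with probability $\frac12$. Fix $\tau$ with $k=\operatorname{def}(\tau)\ge1$. Call a pair $e$ *displaced* if $\tau e\notin Ge$.

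The sets $B_g=\{v:\tau v=gv\}$ are disjoint, and the largest has size $n-k$. If $\{u,v\}$ is not displaced, then either $u$ and $v$ lie in a common $B_g$, or $v\in G\tau u$. We count displaced pairs in two cases.

- If $k\le n/2$, take $u$ outside the largest $B_g$ and $v$ inside it. This gives at least $k(n/2-|G|)$ displaced pairs.
- If $k>n/2$, every vertex lies in at least $k-1-|G|$ displaced pairs.

For large $n$, both cases give at least $kn/4$ displaced pairs.

A given orbit equals $Ge$ or $G\tau e$ for at most $2|G|$ pairs $e$. We can therefore greedily select at least $kn/(16|G|)$ displaced pairs for which all the orbits $Ge$ and $G\tau e$ are distinct. For these pairs the events $H(e)\ne H(\tau e)$ are independent and have probability $\frac12$. By Hoeffding's inequality, fewer than a quarter of them occur with probability at most $e^{-kn/(128|G|)}$.

At most $|G|n^k$ permutations have $\operatorname{def}(\tau)=k$. A union bound finishes the proof. ∎

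The same count shows that, for each fixed $\vartheta\in(0,1)$ and all large $n$,

$$\sum_{\tau\notin G}\vartheta^{|H\oplus\tau H|}\le e^{-c_\vartheta n}. \tag{5}$$

*Proof of Lemma 4.2.* There are $O(K)=O(\sqrt n)$ slots, and the graphs (3) agree with $H$ elsewhere. By Lemma 4.1, an isomorphism between two of them must lie in $G$. Elements of $G$ preserve slot labels, so no two of the graphs are isomorphic.

For $g\in G$, the flags $U_0$ and $gU'_0$ are disjoint. The marks $\xi_i$ and $g+\zeta_j$ share $w_{ij}$ slots if $g=(r(i,j),0)$, and none otherwise. For $\tau\notin G$ we have $|a_i\oplus\tau b_j|\ge|H\oplus\tau H|-CK$. By (5), these permutations contribute $o(\kappa^{d_{ij}})$ to $Z_{ij}$. ∎

### A.2 Proof of Proposition 4.3

**Step 1: a comparison process.** Fix representatives of the left cosets of $G$ in $S_n$. Write a uniform permutation as $\sigma g$, where $\sigma$ is a representative and $g=(h,v)\in G$. By Lemma 4.2, $\operatorname{lift}(\pi)$ is the law of

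$$X_0=\sigma\bigl(H\oplus U_h\oplus((h,v)+\xi_I)\bigr),\qquad X_1=\sigma\bigl(H\oplus U'_{h+r}\oplus((h+r,v)+\zeta_J)\bigr),$$

where $(I,J)\sim\pi$ is independent of $(\sigma,h,v)$ and $r=r(I,J)$. Let $\Lambda$ be the bridge mixture and $M$ its Markov projection. Under any path law, $I$ and $J$ will denote the isomorphism classes of the endpoints.

Put $\gamma=(\sigma,h,r)$. Let $M^\gamma$ be the Markov projection of $\Lambda(\cdot\mid\gamma)$, and let $A_t^\gamma(z,e)$ be its rate of flipping coordinate $e$ at state $z$. Define $\widetilde\Lambda$ by drawing $\gamma$ and then running $M^\gamma$.

Given $\gamma$, all coordinates outside the mark slots have deterministic endpoints. Hence $M^\gamma$ consists of independent bridges on those coordinates and, on the mark slots, the projected process of Section 4.2, up to a translation and addition of $H$. Therefore

$$\widetilde\Lambda(I=i,J=j)=\sum_r\Psi_r(1_{E_r}\pi)(i,j). \tag{6}$$

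The pair $(\gamma,X_t)$ has the same law under $\Lambda$ and $\widetilde\Lambda$. By the tower property, the rates of $M$ are

$$\bar A_t(z,e)=\mathbb E[A_t^\gamma(z,e)\mid X_t=z].$$

Expectations below are under $\widetilde\Lambda$.

**Step 2: what the current state reveals.** Fix $0<t\le\frac12$. We construct functions $\hat\gamma=(\hat\sigma,\hat h,\hat r)$ and $\hat I$ of $X_t$ such that

$$\mathbb P(\hat\sigma\ne\sigma)\le e^{-cn},\qquad \mathbb P(\hat\gamma\ne\gamma)\le Ce^{-cKt},\qquad \mathbb P(\hat I\ne I)\le Ct+e^{-cn}. \tag{7}$$

The first two events involve only $(\gamma,X_t)$, so we may estimate them under $\Lambda$.

Choose $\hat\sigma H$ to be a labelled copy of $H$ nearest to $X_t$. A competitor $\sigma\tau H$ differs from $\sigma H$ in $d=|H\oplus\tau H|\ge cn$ coordinates. It can be chosen only if $X_t$ differs from $\sigma H$ in at least half of them. Only $O(K)$ of these coordinates are slots. The others differ independently with probability $q_t\le\frac12-c$. Hoeffding's inequality bounds the probability by $e^{-cd}$, and (5) gives the first estimate.

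Now consider $\sigma^{-1}X_t\oplus H$. Its bits have mean $1-\theta_t$ on $U_h$ and mean $q_t$ on the other source flags. They have mean $\theta_t$ on $U'_{h+r}$ and mean $q_t$ on the other target flags. Using $\hat\sigma$ in place of $\sigma$, select in each family the flag with the most ones. Bernstein's inequality and (1) give the second estimate. If the resulting label has probability zero, replace it by any label of positive probability with the same $\hat\sigma$.

Under $\widetilde\Lambda$, the probability that some mark slot flips by time $t$ is at most $L|G||D|t$. If none flips and $\hat\sigma=\sigma$, the marks identify $I$. This gives the third estimate.

**Step 3: comparison up to time $\frac12$.** Fix $i$. Put $f=1_{\{I=i\}}$ and

$$u_t(z)=M(I=i,X_t=z),\qquad \tilde u_t(z)=\widetilde\Lambda(I=i,X_t=z).$$

These agree at $t=0$, and $u_t$ solves the forward equation with rates $\bar A_t$.

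The flux of $\tilde u_t$ out of $z$ along coordinate $e$ is $\mathbb E[fA^\gamma_t(z,e);X_t=z]$. It differs from $\tilde u_t(z)\bar A_t(z,e)$ by

$$\mathbb P(X_t=z)\operatorname{Cov}\bigl(f,A_t^\gamma(z,e)\mid X_t=z\bigr).$$

Subtracting $A^{\hat\gamma}_t(z,e)$ from the second argument does not change this covariance. Markov kernels contract $\ell^1$, so Duhamel's formula gives

$$\|u_{1/2}-\tilde u_{1/2}\|\le2\int_0^{1/2}\mathbb E\Bigl[\bigl|f-\mathbb E[f\mid X_t]\bigr|\sum_e\bigl|A_t^\gamma-A_t^{\hat\gamma}\bigr|(X_t,e)\Bigr]dt. \tag{8}$$

All rates are at most $L$, and labels with the same $\sigma$ have the same rates outside the slots. The sum in (8) is therefore at most

$$Ln^2\,1_{\{\hat\sigma\ne\sigma\}}+CK\,1_{\{\hat\gamma\ne\gamma\}}.$$

Also $\mathbb E|f-\mathbb E[f\mid X_t]|\le2\mathbb P(\hat I\ne I)$. By (7), the right side of (8) is at most

$$Cn^2e^{-cn}+CK\int_0^{1/2}\min\{t,e^{-cKt}\}\,dt=O\Bigl(\frac{\log^2K}{K}\Bigr),$$

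as one sees by splitting the integral at $2\log K/(cK)$. Writing $X=X_{1/2}$, we have proved

$$\mathbb E\bigl|M(I=i\mid X)-\widetilde\Lambda(I=i\mid X)\bigr|=o(1). \tag{9}$$

Time reversal exchanges the two families of flags and the two families of marks. The same argument therefore proves (9) for the event $J=j$.

**Step 4: joining the two halves.** For any function $\phi$ with values in $[0,1]$,

$$\mathbb E\bigl|\phi(\gamma,X)-\mathbb E[\phi(\gamma,X)\mid X]\bigr|\le2\mathbb P(\hat\gamma\ne\gamma)=o(1).$$

So in (9) we may replace $\widetilde\Lambda(\cdot\mid X)$ by $\widetilde\Lambda(\cdot\mid\gamma,X)$. The Markov property of $M$ and of each $M^\gamma$ now gives

$$\begin{aligned}T(\pi)(i,j)&=\mathbb E\bigl[M(I=i\mid X)\,M(J=j\mid X)\bigr]\\&=\mathbb E\bigl[\widetilde\Lambda(I=i\mid\gamma,X)\,\widetilde\Lambda(J=j\mid\gamma,X)\bigr]+o(1)\\&=\widetilde\Lambda(I=i,J=j)+o(1).\end{aligned}$$

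All errors are uniform in $\pi$, and (6) finishes the proof. ∎

### A.3 Proof of Proposition 4.4

Take all $w_{ij}=1$. We first show that $\|\Psi_r(\nu)-\operatorname{Ind}(\nu)\|\to0$ as $m\to\infty$, uniformly over probability matrices $\nu$ on $E_r$.

Work in the small cube and fix $0<t\le\frac12$. Compare the projected process with the reference bridge that has the same initial state and ends at the empty set. At time $s\le t$ and state $z$, their rates at coordinate $e$ differ by at most $L\,\mathbb P(e\in X_1\mid X_s=z)$, where the probability is under the bridge mixture. Since $|X_1|\le|D|$, the total difference is at most $L|D|$. Their laws at time $t$ thus differ by at most $2L|D|t$.

Let $\mathsf P_0$ be the time-$t$ law of the bridge from the empty set to itself. Let $Y_v$ be the density, relative to $\mathsf P_0$, of the time-$t$ law of the bridge from $(0,v)+\xi_i$ to the empty set.

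The density $Y_v$ depends only on the coordinates in $(0,v)+\xi_i$, and these sets are disjoint for different $v$. Under $\mathsf P_0$ the $Y_v$ are therefore independent. They have mean one and are at most $q_t^{-|D|}$. Their average has variance at most $q_t^{-|D|}/m$.

It follows that the law of the projected process at time $t$, given source index $i$, is within

$$\delta_{t,m}=2L|D|t+\bigl(mq_t^{|D|}\bigr)^{-1/2}$$

of $\mathsf P_0$. By the Markov property, the conditional law of the target index is within $\delta_{t,m}$ of a law that does not depend on $i$. Hence $\|\Psi_r(\nu)-\operatorname{Ind}(\nu)\|\le2\delta_{t,m}$.

Choose $t$ small, then $m$ large, then $n$ large. Proposition 4.3 gives $\sup_\pi\|T(\pi)-\Phi(\pi)\|\le\delta$. By Lemma 4.2, all $d_{ij}$ are equal, the optimal permutations are unique, and all ratios of entries of $Z$ tend to one. Matrix scaling is continuous on positive matrices, so $\pi^{\rm SB}\to\pi^{\rm ind}$. ∎

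### A.4 Proof of Proposition 4.5

We first allow a cell to be divided among routes. For weights $W_r(c)\ge0$ with $\sum_rW_r(c)=1$, put

$$\Phi_W(\pi)=\sum_r\operatorname{Ind}(W_r\pi),$$

where the product is entrywise. Steps 1–4 prove the proposition for such a map. Step 5 returns to a single route per cell.

We will choose $\beta\in(0,\frac14)$ small, then an integer $\ell$ large, then $N$ large. In Steps 1–4, $o(1)$ refers to $N\to\infty$.

**Step 1: a pseudorandom colouring.** For cells $c=(i,j)$ and $c'=(i',j')$, put

$$\psi(c,c')=S\,\Gamma\bigl(\chi(i,j')\mid\chi(c),\chi(c')\bigr).$$

Let $\mathbf c=(c_1,\dots,c_\ell)$ be a tuple of cells $c_a=(i_a,j_a)$. If its rows are distinct and its columns are distinct, put $\omega(\mathbf c)=\prod_{a\ne b}\psi(c_a,c_b)$. Otherwise put $\omega(\mathbf c)=0$. Let $\mathbb E$ denote the uniform average over all tuples.

There are colourings with the following properties.

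- **(a)** Uniformly in $c_1$, we have $\mathbb E[\omega\mid c_1]=1+o(1)$. Uniformly in $c_1,c_2$ with distinct rows and columns, $\mathbb E[\omega\mid c_1,c_2]=\psi(c_1,c_2)\psi(c_2,c_1)+o(1)$.
- **(b)** Each matrix $1_{\{\chi=s\}}-1/S$ has operator norm $o(N)$.

To see this, colour the cells independently and uniformly. Property (b) is the standard $O(\sqrt N)$ norm bound for matrices with independent, bounded, centred entries.

For (a), condition on the colours where the fixed rows meet the fixed columns. Take a completion with distinct rows and columns, and condition also on the colours of its cells $c_a$. Each remaining factor of $\omega$ then uses a separate independent colour and has mean one. So the expectations are as claimed, up to $O(1/N)$.

Changing one unconditioned colour changes the average by $O(1/N)$ if the cell lies in a fixed row or column, and by $O(1/N^2)$ otherwise. McDiarmid's inequality bounds the probability of a deviation $x$ by $2e^{-cNx^2}$. A union bound over the fixed cells proves (a).

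For bounded functions $\phi,\phi'$ on cells, these properties imply

$$\mathbb E\bigl[\omega\,\phi(c_1)\phi'(c_2)1_{\{\chi(i_1,j_2)=u\}}\bigr]=\sum_{s,s'}\mathbb E[\phi1_{\{\chi=s\}}]\,\mathbb E[\phi'1_{\{\chi=s'\}}]\,\Gamma(u\mid s,s')+o(1), \tag{10}$$

uniformly for a fixed bound on $\phi$ and $\phi'$. To prove this, use (a) to replace $\omega$ by $\psi(c_1,c_2)\psi(c_2,c_1)$, and split according to the colours $s,s'$ of $c_1,c_2$. With $(j_1,i_2)$ fixed, (b) lets us replace $1_{\{\chi(i_1,j_2)=u\}}$ by $1/S$. Then, with $(i_1,j_2)$ fixed, it lets us replace $S\,\Gamma(\chi(i_2,j_1)\mid s',s)$ by one.

**Step 2: the routes.** Introduce one route for each tuple, with

$$W_{\mathbf c}(c)=(1-\beta)\frac{\omega(\mathbf c)}{\ell N^{2\ell-2}}\,1_{\{c\in\mathbf c\}}.$$

By (a), $\sum_{\mathbf c}W_{\mathbf c}(c)=1-\beta+o(1)$. Give the remaining weight $W_0(c)\in[\beta/2,2\beta]$ to one further route, numbered 0.

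For a coupling $\pi$, write $f=N^2\pi$ for its density and $\bar f=\frac1\ell\sum_af(c_a)$. Every row and column of $f$ has average one. Route $\mathbf c$ sends to the cell $(i_a,j_b)$ the mass

$$(1-\beta)\frac{\omega(\mathbf c)}{N^{2\ell}}\cdot\frac{f(c_a)f(c_b)}{\ell^2\bar f}. \tag{11}$$

**Step 3: densities become bounded.** Every row and column of $W_0\pi$ has mass between $\beta/(2N)$ and $2\beta/N$. So route 0 contributes a density between $\beta/8$ and $8\beta$ to every cell.

Put $\lambda=\beta/16$ and suppose $f\ge\lambda$. The terms $a=b$ in (11) return to each cell at most the mass it supplied. They contribute density at most $(1-\beta/2)f$. By (a), the terms $a\ne b$ contribute at $(i,j)$ a density of at most

$$\frac1\lambda\,\mathbb E\bigl[\omega f(c_1)f(c_2)\mid i_1=i,\ j_2=j\bigr]\le\frac{S^2+1}{\lambda}.$$

Now let couplings satisfy $\|\pi_{k+1}-\Phi_W(\pi_k)\|\le\delta_1$, where $\delta_1\le\lambda/N^2$. Their densities satisfy $f_k\ge\lambda$ for $k\ge1$. Whenever $f_k\ge\lambda$,

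$$\max f_{k+1}\le C_0+(1-\beta/2)\max f_k,\qquad C_0=8\beta+\lambda+(S^2+1)/\lambda .$$

With $B=4C_0/\beta$, we obtain

$$\lambda\le f_k\le B \tag{12}$$

for all large $k$. If $\|\pi_0-\pi^{\rm ind}\|\le\delta_1$, then (12) holds for all $k\ge0$. The constants $\lambda$ and $B$ do not depend on $\ell$ or $N$.

**Step 4: the colour masses follow $V$.** Suppose $\lambda\le f\le B$. Sum (10) over $u$, with $\phi=\phi'=f-1$. This gives

$$\mathbb E[\omega(f(c_1)-1)(f(c_2)-1)]=o(1),\qquad\text{so}\qquad \mathbb E[\omega(\bar f-1)^2]\le\frac{2B^2}{\ell}+o(1). \tag{13}$$

Route 0 carries mass at most $2\beta$. The terms $a=b$ in (11) carry mass at most $2B^2/(\lambda\ell)$. The other terms give colour $u$ the mass

$$(1-\beta)\Bigl(1-\frac1\ell\Bigr)\mathbb E\Bigl[\omega\,\frac{f(c_1)f(c_2)}{\bar f}\,1_{\{\chi(i_1,j_2)=u\}}\Bigr].$$

Replacing $\bar f$ by one causes a total error of at most $(B^2/\lambda)\,\mathbb E[\omega|\bar f-1|]$, which we bound by Cauchy–Schwarz and (13). After this replacement, (10) identifies the expectation as $V(p(\pi))_u+o(1)$. Therefore

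$$\|p(\Phi_W(\pi))-V(p(\pi))\|\le3\beta+C_{\beta,S}\,\ell^{-1/2}+o(1).$$

By (b), $p(\pi^{\rm ind})$ tends to the uniform vector. Choosing $\beta,\ell,N,\delta_1$ in this order proves the proposition for $\Phi_W$, with tolerance $\delta_1$.

**Step 5: one route per cell.** Fix all the data above, and replace each source and each target by $Q$ copies. Assign each copy of the cell $(i,j)$ independently to route $r$ with probability $W_r(i,j)$. Give it colour $\chi(i,j)$.

Consider the $Q\times Q$ block of $1_{E_r}-W_r(i,j)$ lying above $(i,j)$. By the same random matrix bound as before, we can fix an assignment for which all these blocks have operator norm $O(\sqrt Q)$. Let $\Phi$ be the map of this assignment.

Let $\mathsf A$ sum a matrix over copies, and define

$$e(\nu)=\sum_r\bigl\|\mathsf A(1_{E_r}\nu)-W_r\,\mathsf A\nu\bigr\|.$$

This is a seminorm with $e(\nu)\le2\|\nu\|$.

The map $\operatorname{Ind}$ commutes with $\mathsf A$. It is also 3-Lipschitz, because its derivative is a sum of three linear maps of norm at most one. Hence

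$$\|\mathsf A\Phi(\pi)-\Phi_W(\mathsf A\pi)\|\le3e(\pi). \tag{14}$$

If $0\le\nu\le\pi$ for a coupling $\pi$, the marginals $\alpha,\alpha'$ of $\nu$ have entries at most $1/(NQ)$. Thus $\|\alpha\|_2\|\alpha'\|_2\le\|\nu\|/(NQ)$, and the operator norm bounds give $e(\operatorname{Ind}(\nu))=O(Q^{-1/2})$. It follows that $e(\pi^{\rm ind})$ and $\sup_\pi e(\Phi(\pi))$ are both $O(Q^{-1/2})$.

Suppose $\|\pi_{k+1}-\Phi(\pi_k)\|\le\delta$ for all $k$. Then $e(\pi_k)\le2\delta+O(Q^{-1/2})$ for $k\ge1$. The same holds for $k=0$ if $\|\pi_0-\pi^{\rm ind}\|\le\delta$. For these $k$, (14) gives

$$\|\mathsf A\pi_{k+1}-\Phi_W(\mathsf A\pi_k)\|\le7\delta+O(Q^{-1/2})\le\delta_1,$$

once $\delta=\delta_1/8$ and $Q$ is large. Summing over copies preserves colour masses. Steps 3 and 4, applied to the sequence $\mathsf A\pi_k$, finish the proof, with $NQ$ sources and $NQ$ targets. ∎

### A.5 Proof of Theorem 5.5

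For the first claim, note that within the cell $(i,j)$ the law $\mu^{\rm SB}$ is uniform on the optimal pairs and gives them conditional probability $\varrho_{ij}$. The chain rule gives

$$D_{\rm KL}(\operatorname{lift}(\pi)\|\mu^{\rm SB})=D_{\rm KL}(\pi\|\pi^{\rm SB})+\sum_{ij}\pi(i,j)\log\frac1{\varrho_{ij}} .$$

By (2) and data processing, the left side is at least $D_{\rm KL}(\pi\|T(\pi))+D_{\rm KL}(T(\pi)\|\pi^{\rm SB})$. Summing along the orbit proves the claim.

For the second claim, both operations preserve invariance under simultaneous relabelling and preserve the class marginals. They therefore preserve the labelled marginals. Put $\tilde\mu_k=\mu_k\mathsf R_k$, with bridge mixture $\Lambda_k$ and Markov projection $M_k$. Since $\mu^{\rm SB}\mathsf R_k=\mu^{\rm SB}$, data processing and (2) give

$$D_{\rm KL}(\tilde\mu_{k+1}\|\mu^{\rm SB})\le D_{\rm KL}(\mu_{k+1}\|\mu^{\rm SB})\le D_{\rm KL}(\tilde\mu_k\|\mu^{\rm SB})-D_{\rm KL}(\Lambda_k\|M_k). \tag{15}$$

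Hence $D_{\rm KL}(\Lambda_k\|M_k)\to0$.

Under $M_k$ the endpoints are independent given $X_{1/2}$. So $D_{\rm KL}(\Lambda_k\|M_k)$ bounds their conditional mutual information under $\Lambda_k$, which is a continuous function of $\tilde\mu_k$. Every limit point $\mu$ of $(\tilde\mu_k)$ therefore makes the endpoints conditionally independent. Fixing any midpoint $z$, we find that

$$\mu(x,y)\,\frac{P_{1/2}(x,z)P_{1/2}(z,y)}{P_1(x,y)}$$

is a function of $x$ times a function of $y$. Thus $\mu$ has the form $f(x)P_1(x,y)g(y)$, and so $\mu=\mu^{\rm SB}$.

By compactness, $\tilde\mu_k\to\mu^{\rm SB}$. Since $\mu^{\rm SB}$ is positive on the product of the two supports, $D_{\rm KL}(\tilde\mu_k\|\mu^{\rm SB})\to0$. Then (15) gives $\mu_k\to\mu^{\rm SB}$. ∎
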